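# A Short Proof of the Noise-Free Property of Wavelet Thresholds for the Log Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider wavelet shrinkage of the log periodogram under Wahba's model of independent errors, with bounded, compactly supported orthonormal wavelets and Gao's thresholds

$$t_{j,n}=\beta\sqrt{\log n}\ \vee\ \alpha_j\log n .$$

Gao's theorem says that, with probability tending to one, no noise coefficient exceeds its threshold. We derive it from Markov's inequality and one Taylor expansion. We assume that $\alpha_j$ exceeds the largest absolute filter coefficient at level $j$, which is necessary, and that $\alpha_j$ decays no faster than $2^{-j/4}$.

The proof covers every $\beta>\pi/\sqrt3$, the range reached by the original argument. It also covers the proposed value $\beta=\pi/\sqrt3$ under a third-moment condition on the filters, which is automatic when $\alpha_j$ decays no faster than $2^{-j/6}$. Some such condition is needed: the conclusion is false for the D4 wavelet with $\beta=\pi/\sqrt3$ and $\alpha_j\asymp2^{-j/4}$.

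**Key Words and Phrases:** Log Periodogram; Level-Dependent Thresholds; Noise-Free Reconstruction; Exponential Bounds.

## 1 Introduction

Let $X_0,\dots,X_{2n-1}$, with $n=2^m$, be a stretch of a stationary Gaussian series whose log spectrum we wish to recover. The log periodogram equals this function plus noise of nearly constant variance. The noise, however, is skewed and has an exponential tail, and a wavelet threshold meant to remove all of it must allow for both features.

Earlier work bearing on this choice includes:

- **Gaussian theory.** Donoho and Johnstone (1994) use the threshold $\sigma\sqrt{2\log n}$ for normal errors of variance $\sigma^2$. Moulin (1994) applies wavelet thresholding to the log periodogram.
- **Bernstein-type bounds.** Inequalities such as those of Birgé and Massart (1998) lead to thresholds which add a $\sqrt{\log n}$ term to a $\log n$ term. Bigot, Biscay Lirio, Loubes and Muñiz Alvarez (2009) treat the raw periodogram in this way.
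- **Other non-Gaussian models.** Averkamp and Houdré (2003) study optimal thresholds for several noise laws. Kolaczyk (1999) corrects the Gaussian threshold using cumulants of Poisson noise.

Our subject is the procedure of Gao (1997):

[1] Compute the log periodogram $z_0,\dots,z_{n-1}$ at the Fourier frequencies.

[2] Compute its periodic wavelet coefficients $y_{j,k}$, for $1\le j<m$ and $0\le k<n2^{-j}$. The finest level is $j=1$.

[3] Soft-threshold level $j$ at

$$t_{j,n}=\beta\sqrt{\log n}\ \vee\ \alpha_j\log n, \tag{1}$$

where $\beta$ and the $\alpha_j$ are positive constants and $\vee$ denotes the maximum.

[4] Transform back.

Like Gao, we work throughout in the model of Wahba (1980), disregarding the different law at frequency zero:

$$z_l=g_l+\varepsilon_l,\qquad \varepsilon_l=\log\eta_l+\gamma . \tag{2}$$

Here the $g_l$ are nonrandom, the $\eta_l$ are independent standard exponential variables, and $\gamma$ is Euler's constant. The errors have mean zero and variance $\sigma^2=\pi^2/6$.

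The wavelet basis is fixed and orthonormal, with filter length $L$. Its scaling function $\phi$ and wavelet $\psi$ are bounded and compactly supported, and $\int\phi=1$. Write $(a_{i,j})_i$ for the filter producing level $j$, and put

$$a_j=\max_i|a_{i,j}|,\qquad \kappa_j=\sum_i a_{i,j}^3 .$$

**Theorem 1** *Assume model (2), $\alpha_j>a_j$ for every $j$, and $\inf_j2^{j/4}\alpha_j>0$. Suppose that either*

*(a) $\beta>\pi/\sqrt3$, or*

*(b) $\beta=\pi/\sqrt3$ and $\kappa_j=O(\alpha_j^3)$.*

*Then, as $n\to\infty$,*

$$P\Big\{\bigcup_j\big[\max_k|y_{j,k}-Ey_{j,k}|>t_{j,n}\big]\Big\}\to0. \tag{3}$$

*The condition $\kappa_j=O(\alpha_j^3)$ holds for every basis if $\inf_j2^{j/6}\alpha_j>0$.*

This is Gao's Theorem 1 with the conditions on the constants made explicit. Gao states (3) for $\beta=\pi/\sqrt3$ and lists $\alpha_1,\dots,\alpha_{10}$, leaving the later constants unspecified. The accompanying proof takes $\alpha_j$ of order $2^{-j/4}$ and concludes only for $\beta>\pi/\sqrt3$. Part (a) contains that result, and part (b) reaches the stated value of $\beta$. Section 3 gives the details. (Our comments refer to the preprint version of Gao's paper.)

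The only earlier proof known to us is Gao's. We keep its starting point, a union bound and the exponential Markov inequality (Chernoff, 1952). Gao then shows that the tail probabilities are $o(1/n)$ uniformly in $j$. This takes two lemmas on a rate function, estimates for the gamma and trigamma functions, a monotonicity argument, and a division of the levels at filter length $(\log n)^{7/6}$.

Two observations make these steps unnecessary. First, level $j$ has only $n2^{-j}$ coefficients, so a uniform bound of order $1/n$ is enough for large $j$. Second, the single exponent $s=2\log n/t_{j,n}$ gives this bound, whichever term in (1) is the larger.

Two further theorems, not used in the proof of Theorem 1, explain its hypotheses.

**Theorem 2** *Assume model (2) and fix $j$. The probability*

$$P\{\max_k|y_{j,k}-Ey_{j,k}|>\alpha\log n\}$$

*tends to $1$ if $0<\alpha<a_j$, and has a positive lower limit if $\alpha=a_j$.*

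Thus $\alpha_j>a_j$ is necessary for (3). Gao's Theorem 2, on the failure of the threshold $\sqrt{2\log n}$, also follows.

**Theorem 3** *Assume model (2) and $\liminf_j2^{j/2}|\kappa_j|>0$; the latter holds for the Daubechies wavelet D4. If $\beta=\pi/\sqrt3$ and $\alpha_j=O(2^{-\theta j})$ for some $\theta>1/6$, then the probability in (3) tends to $1$.*

For Gao's rate of decay and a mildly regular wavelet, Theorem 1 therefore covers every case with $\beta\ge\pi/\sqrt3$ in which (3) is true.

**Corollary** *Assume model (2). Let $\psi$ be Hölder continuous of order $1/4$, let $\alpha_j\asymp2^{-j/4}$, and let $\beta\ge\pi/\sqrt3$. Then (3) holds if and only if $\alpha_j>a_j$ for every $j$ and either $\beta>\pi/\sqrt3$ or $\int\psi^3=0$.*

## 2 The Choice of Thresholds

The two terms in (1) reflect two features of the law of a single coefficient, which we now describe. Implied constants may depend on the basis, on $\beta$ and on the sequence $(\alpha_j)$. They never depend on $n$, and they depend on $j$ only when $j$ has been declared fixed.

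The filter of level $j$ is

$$a_{i,j}=2^{-j/2}\int\psi\big(2^{-j}(i+u)\big)\phi(u)\,du . \tag{4}$$

It is supported on at most $L2^j$ consecutive integers, and $\sum_ia_{i,j}^2=1$. Hence

$$|\kappa_j|\le a_j\le2^{-j/2}\|\psi\|_\infty\|\phi\|_1 ,$$

which proves the last sentence of Theorem 1.

The noise in $y_{j,k}$ is $\sum_ia_{i,j}\varepsilon_{i+k2^j}$, with the subscript of $\varepsilon$ read modulo $n$. For every $k$ it has the law of $\xi=\sum_{l=0}^{n-1}w_l\varepsilon_l$, where $w_l$ is the sum of the $a_{i,j}$ over $i\equiv l \pmod n$. Each such sum has at most $L$ nonzero terms, and the periodic transform is orthogonal. Therefore

$$\sum_lw_l^2=1,\qquad w:=\max_l|w_l|\le La_j=O(2^{-j/2}). \tag{5}$$

Put $\kappa=\sum_lw_l^3$, so that $|\kappa|\le w$. If $n\ge L2^j$, the filter does not wrap around. The weights are then the $a_{i,j}$ themselves, and $w=a_j$, $\kappa=\kappa_j$. We write

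$$p_j(t)=P\{|\xi|>t\},\qquad \Lambda(s)=\log Ee^{s\xi}.$$

### 2.1 Normal Approximation

For $u>-1$ the function $K(u)=\log Ee^{u\varepsilon_0}=\gamma u+\log\Gamma(1+u)$ is finite and smooth. Its Taylor expansion is

$$K(u)=\frac{\pi^2}{12}u^2-bu^3+O(u^4),\qquad |u|\le\tfrac12,$$

with $b=\zeta(3)/3>0$. By independence, $\Lambda(s)=\sum_lK(sw_l)$. So $\Lambda(s)$ is finite when $|s|w<1$, and (5) gives

$$\Lambda(s)=\frac{\pi^2}{12}s^2-b\kappa s^3+O(2^{-j}s^4),\qquad |s|w\le\tfrac12 . \tag{6}$$

The quadratic term is that of a normal variable, and it accounts for the constant $\pi/\sqrt3=\sigma\sqrt2$. The cubic term accounts for the condition in (b).

### 2.2 Exponential Tails

At a fixed level, one large error can dominate a coefficient. For $u\ge0$,

$$P\{\varepsilon_0<-u\}=1-\exp(-e^{-u-\gamma})\ge\tfrac12e^{-u-\gamma}. \tag{7}$$

Errors of size about $\log n$ thus occur in a sample of size $n$, and the filter multiplies them by as much as $a_j$. This accounts for the condition $\alpha_j>a_j$.

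## 3 Examples

We apply the theorems to the two sets of constants in Gao's paper and to two particular bases.

**The constants in Gao's proof.** These are $\alpha_j=\alpha L_j^{-1/4}$, where $L_j\le L2^j$ counts the nonzero $a_{i,j}$. They are used with $\beta>\pi/\sqrt3$ and $\alpha>a$, where Gao's inequality (19) requires $a\ge a_jL_j^{1/2}$. Then

$$\alpha_j>a_jL_j^{1/4}\ge a_j,\qquad 2^{j/4}\alpha_j\ge\alpha L^{-1/4},$$

so Theorem 1(a) applies.

**The ten listed constants.** These appear in Table 1. They satisfy $\alpha_j>a_j$ for every basis with

$$a_j\le1.8\cdot2^{-(j-1)/2}\qquad(j\ge1). \tag{8}$$

For the usual coiflets, daublets and symmlets, Gao reports this bound on numerical grounds with the smaller constant $1.534$.

Assume (8), and continue the list by any constants $\alpha_j\ge0.27\cdot2^{-(j-10)/6}$ for $j>10$. Repeating the last value is one such choice. Theorem 1(b) then gives (3) with $\beta=\pi/\sqrt3$ exactly and the ten constants unchanged.

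**The Haar wavelet.** Up to rounding, the listed constants equal $1.54\cdot2^{-j/4}$, so one may also continue them by this formula. For the Haar wavelet $a_j=2^{-j/2}$ and $\kappa_j=0$. Theorem 1(b) gives (3) with this continuation and $\beta=\pi/\sqrt3$.

**The D4 wavelet.** With the same continuation and the same $\beta$, Theorem 3 shows that (3) fails. The failure is exhibited at levels with $2^j$ between $(\log n)^2$ and $(\log n)^3$. It is an asymptotic statement, and we draw no conclusion about practical sample sizes.

## 4 Appendix

### 4.1 Table

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Gao's $\alpha_j$ | 1.29 | 1.09 | 0.92 | 0.77 | 0.65 | 0.54 | 0.46 | 0.39 | 0.32 | 0.27 |
| Bound on $a_j$ | 1 | 1 | 0.90 | 0.64 | 0.45 | 0.32 | 0.23 | 0.16 | 0.12 | 0.08 |

Table 1: The listed constants, and the bound given by (8) together with $a_j\le1$, rounded upward.

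### 4.2 Proofs of the Theorems

**Proof of Theorem 1:** The probability in (3) is at most $\sum_{j<m}2^{-j}\,np_j(t_{j,n})$. Since $\sum_j2^{-j}$ converges, it suffices to show that

- (A) $np_j(t_{j,n})\to0$ for each fixed $j$;
- (B) for some $J$, the numbers $np_j(t_{j,n})$ are bounded uniformly in $n$ and $J\le j<m$.

Write $t=t_{j,n}$. For $s>0$, Markov's inequality gives

$$p_j(t)\le e^{-st}\big(e^{\Lambda(s)}+e^{\Lambda(-s)}\big). \tag{9}$$

For (A), fix $s$ with $1/\alpha_j<s<1/a_j$. Once $n\ge L2^j$, the values $\Lambda(\pm s)$ are finite and do not depend on $n$. Hence $np_j(t)=O(n^{1-s\alpha_j})\to0$.

For (B), take $s=2\log n/t$. The two terms in (1) give

$$\frac{\beta^2s^2}{4}\le\log n,\qquad s\le\frac{2}{\alpha_j}=O(2^{j/4}).$$

By (5), $sw=O(2^{-j/4})$. So (6) applies for all large $j$, and its remainder is $O(1)$. Since $ne^{-st}=1/n\le e^{-\beta^2s^2/4}$, inequality (9) yields

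$$np_j(t)\le C\exp\Big\{-\Big(\beta^2-\frac{\pi^2}{3}\Big)\frac{s^2}{4}+b|\kappa|s^3\Big\}.$$

In case (a) the exponent is negative for all large $j$, because $|\kappa|s\le sw=O(2^{-j/4})$.

In case (b) the exponent is $b|\kappa|s^3$. If $n\ge L2^j$, it is at most $8b|\kappa_j|/\alpha_j^3=O(1)$. If $n<L2^j$, then $s^2=O(\log n)=O(j)$, and the exponent is $O(2^{-j/2}j^{3/2})=O(1)$. This proves (B) and the theorem. ∎

The remaining proofs concern sharpness only.

**Proof of Theorem 2:** We follow Gao's argument, with a sharper treatment of the remainder. Let $n\ge L2^j$ and $N=\lfloor n/(L2^j)\rfloor$. The coefficients with $k=0,L,\dots,(N-1)L$ involve disjoint sets of errors, so they are independent. Thus

$$P\{\max_k|y_{j,k}-Ey_{j,k}|>t\}\ge1-e^{-Np_j(t)}. \tag{10}$$

Write $\xi=w_r\varepsilon_r+R$, where $|w_r|=a_j$. The remainder $R$ is independent of $\varepsilon_r$, with mean zero and variance at most $\pi^2/6<2$. Chebyshev's inequality gives $P\{|R|\le2\}\ge1/2$, and so by (7),

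$$p_j(t)\ge\tfrac12P\{\varepsilon_r<-(t+2)/a_j\}\ge\tfrac14e^{-\gamma-(t+2)/a_j}.$$

For fixed $j$ it follows that $Np_j(\alpha\log n)\ge cn^{1-\alpha/a_j}$ with $c>0$. Both assertions now follow from (10). ∎

**Proof of Theorem 3:** We use the change of measure of Cramér (1938). The importance of windows of length $(\log n)^3$ for skewed noise is known from scan statistics; see Kabluchko and Wang (2014). Below, $c$ denotes positive constants which may change from line to line.

Put $x=\log n$. Choose $\rho$ with $\max\{2,1/(2\theta)\}<\rho<3$, and let $j=\lceil\rho\log_2x\rceil$. For large $n$ we have $n\ge L2^j$. Also $\alpha_jx=O(x^{1-\theta\rho})=o(\sqrt x)$, so eventually $t=t_{j,n}=\sigma\sqrt{2x}$.

Changing the sign of all weights does not affect $p_j$, so we may assume $\kappa<0$. Take $s=t/\sigma^2\asymp\sqrt x$. Then $ws^2=O(x^{1-\rho/2})\to0$, and for large $n$, (6) gives

$$\Lambda(s)-st=-x+b|\kappa_j|s^3+o(1)\ge-x+cx^{(3-\rho)/2}. \tag{11}$$

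Define a probability measure by $dQ=e^{s\xi-\Lambda(s)}dP$. Under $Q$ the $\varepsilon_l$ remain independent. Their third absolute central moments are uniformly bounded, since $|sw_l|\le1/2$. Moreover,

$$E_Q\xi=\sum_lw_lK'(sw_l)=\sigma^2s+O(ws^2)=t+o(1),$$

$$\mathrm{var}_Q\,\xi=\sum_lw_l^2K''(sw_l)\to\sigma^2 .$$

We now apply the Berry–Esseen theorem (Feller, 1971, §XVI.5). It states that, for independent centered variables $U_l$ with total variance $V$, the distribution functions of $\sum U_l$ and of $N(0,V)$ differ by at most $6V^{-3/2}\sum E|U_l|^3$. Here this error is $O(\sum|w_l|^3)=O(w)=o(1/s)$. Therefore $Q\{t<\xi\le t+1/s\}\ge c/s$, and

$$p_j(t)\ge E_Q\big[e^{\Lambda(s)-s\xi};\ t<\xi\le t+1/s\big]\ge\frac cs\,e^{\Lambda(s)-st}.$$

Since $N\asymp e^xx^{-\rho}$, inequality (11) gives

$$Np_j(t)\ge cx^{-\rho-1/2}\exp\{cx^{(3-\rho)/2}\}\to\infty .$$

By (10), the probability in (3) tends to $1$.

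It remains to check the hypothesis for D4. Its dilation coefficients (Daubechies, 1992, Chapter 6) are

$$(c_0,c_1,c_2,c_3)=\tfrac14\big(1+\sqrt3,\ 3+\sqrt3,\ 3-\sqrt3,\ 1-\sqrt3\big).$$

Let $v_i=2^{j/2}a_{i,j}$ and $d_i=v_i-v_{i-1}$, and let tildes denote the same quantities at level $j+1$. Up to a shift and a choice of sign, $v=(c_3,-c_2,c_1,-c_0)$ at level $1$. At that level,

$$\sum_i v_i^3=\frac{3\sqrt3}{4},\qquad\sum_i|d_i|^3=\frac{79}{8}+\frac{3\sqrt3}{16}<11 .$$

The dilation equation gives $\tilde v_i=\sum_kc_{i-2k}v_k$, that is,

$$\tilde v_{2k}=v_k-c_2d_k,\qquad\tilde v_{2k+1}=v_k-c_3d_k . \tag{12}$$

Hence $\tilde d_{2k}=c_0d_k+c_3d_{k-1}$ and $\tilde d_{2k+1}=d_k/2$. Because $|c_0|+|c_3|=\sqrt3/2$, Minkowski's inequality gives

$$\sum_i|\tilde d_i|^3\le\frac{3\sqrt3+1}{8}\sum_i|d_i|^3\le\sum_i|d_i|^3 .$$

So $\sum_i|d_i|^3<11$ at every level. Expanding the cubes of (12) about $(v_k+v_{k-1})/2$ gives

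$$\frac{\tilde v_{2k}^3+\tilde v_{2k+1}^3}{2}=\frac{v_k^3+v_{k-1}^3}{2}+\frac{\sqrt3}{4}\big(v_k^3-v_{k-1}^3\big)+\frac{\sqrt3}{32}d_k^3 .$$

Put $M_j=2^{j/2}\kappa_j=2^{-j}\sum_iv_i^3$. On summing over $k$ the middle term telescopes, and we obtain

$$|M_{j+1}-M_j|\le\frac{11\sqrt3}{32}\,2^{-j}.$$

Since $M_1=12\sqrt3/32$, it follows that $M_j\ge\sqrt3/32$ for every $j$. ∎

**Proof of the Corollary:** By (4) and the Hölder condition, $2^{j/2}a_{i,j}=\psi(2^{-j}i)+O(2^{-j/4})$. Cube this relation and sum over the $O(2^j)$ relevant indices. Comparing the resulting Riemann sum with its integral gives

$$\kappa_j=2^{-j/2}\int\psi^3+O(2^{-3j/4}).$$

If $\int\psi^3=0$, then $\kappa_j=O(\alpha_j^3)$. Sufficiency therefore follows from Theorem 1.

For necessity, suppose first that $\alpha_j\le a_j$ for some $j$. Then $t_{j,n}\le a_j\log n$ for large $n$, and Theorem 2 excludes (3). If instead $\beta=\pi/\sqrt3$ and $\int\psi^3\ne0$, Theorem 3 with $\theta=1/4$ excludes it. ∎
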